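# Minimax estimation of proportions under Open set Label Shift with exchangeable classes

Claude

*Autonomous unpublished manuscript*

**Résumé.** Nous étudions la quantification lorsque la cible contient une nouvelle classe arbitraire, qui peut recouvrir entièrement les classes connues. Celles-ci sont supposées échangeables, conditionnellement à la nouvelle classe et aux proportions. Sur un espace à $k$ points et avec des échantillons de taille au moins de l'ordre de $k^2$, nous déterminons l'erreur minimax sur une proportion donnée, pour toute famille de classes, à des constantes près sur l'erreur et sur le niveau de confiance. Une projection de Mahalanobis itérée atteint notre borne à un facteur $\sqrt{\log k}$ près.

**Mots-clés.** Label Shift, Quantification, Échangeabilité, Estimation minimax

**Abstract.** Under open set label shift, the proportions are not identifiable when the new class may overlap the known ones arbitrarily. We leave the new class unrestricted and assume that the $c$ known classes are exchangeable, given the new class and the proportions. On a covariate space with $k$ points, and with sample sizes at least of order $k^2$, we determine the minimax error on a given proportion for every family of classes, up to constant factors in the error and in the fixed failure probability. This error is the inverse square root of a least Fisher information over the simplex. An explicit iterated Mahalanobis projection attains our bound up to a factor $\sqrt{\log k}$. If the classes are only assumed to be pairwise $\Delta$-separated in $\ell_1$, the worst-case error is of order $\min\{1,1/(\Delta\sqrt{\log c})\}$, with no irreducibility or linear independence. For classes drawn independently from a population of densities on $[0,1]^d$, we obtain a necessary and sufficient condition for uniform consistency as $c$ and the sample sizes grow.

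**Keywords.** Label Shift, Quantification Learning, Exchangeability, Minimax estimation

## 1 Introduction

Under **open set label shift** [6, 9], the target is a mixture of the source classes and of a new class for which no labelled data exist. **Quantification** is the estimation of the weights of this mixture. Dussap, Blanchard and Chérief-Abdellatif [6, 7] address it by matching mean embeddings in a Euclidean or Mahalanobis metric. Their bounds vanish when the new class is orthogonal to the source classes in that metric. In their experiments, every method fails when the new class is close to the source.

The obstacle is that the new class may contain a copy of a known one. The standard remedy is to exclude this by an *irreducibility* or separation assumption [3, 9, 15, 16]. Alternatives require side information on the posterior [17] or a conditional independence between features [10]. Robust methods allow any new class, but their guarantees are useful when its mass is small [12].

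To hide a known class, however, the new class must be adapted to it, and one distribution cannot be adapted to many different classes at once. We therefore assume that the known classes are **exchangeable**: the class whose proportion we want is not singled out by the new class. Under this hypothesis we determine what can be achieved, for each family of classes.

- On a finite covariate space and for large samples, the minimax error is given by a least Fisher information (Theorem 4.1).
- An explicit estimator attains this bound up to a logarithmic factor (Theorem 3.2). It is a Mahalanobis projection whose metric is computed from the differences *between* the source classes.
- Pairwise separation of the known classes is enough for the error to vanish as their number grows, and we find the exact order of the worst-case error (Corollary 3.3).
- For densities drawn independently from a population, we characterise uniform consistency (Corollary 4.4).

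The closest result known to us is due to Datta and Stein [4]. They find when a regression slope between Gaussian fields can be estimated despite an unobserved Gaussian confounder. Regression with oblivious outliers [5] also exploits independence between a design and a corruption. Here the family of classes and the new class are both arbitrary.

Several tools are borrowed. Least Fisher information goes back to Huber [11] and, for bounded sets, appears in Bickel [2]. Factorisation norms similar to ours govern noise addition in differential privacy [8]. Lemma 3.1 is a change of density in the manner of Lewis [14], and Lemma 5.3 uses a Bernoulli decomposition [1].

### 1.1 Notations

Unless stated otherwise, the covariate space is $\mathcal X=[k]$, for instance the cells of a fixed quantiser. Measures are vectors of $\mathbb R^k$, $|\cdot|$ is the Euclidean norm, and
$$\mathcal K=\Big\{r\in\mathbb R^k:\ r\ge0,\ \textstyle\sum_x r_x\le1\Big\}.$$
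The letter $C$ denotes a universal constant that may change from line to line.

The source classes are $\mathbb P_1,\dots,\mathbb P_c$, the new class is $\mathbb Q_0$, and the target is
$$\mathbb Q=\sum_{j=1}^c\alpha_j^*\,\mathbb P_j+\alpha_0^*\,\mathbb Q_0. \tag{$\mathcal{OSLS}$}$$
We observe $n$ independent points from each $\mathbb P_j$ and $m$ from $\mathbb Q$, and we put $N=\min(n,m)$. We estimate the proportion of one given label, say $\alpha_1^*$.

## 2 Distribution Feature Matching

Given an embedding $\Phi$, extended linearly to measures, and a matrix $M$, the estimator of [7] minimises
$$\Big|M\Big(\sum_{j}\alpha_j\Phi(\hat{\mathbb P}_j)-\Phi(\hat{\mathbb Q})\Big)\Big|^2$$
over $\alpha\ge0$ with $\sum_j\alpha_j\le1$. Its guarantee needs linearly independent embeddings. It also contains the projection of $\Phi(\mathbb Q_0)$ on their span, a term that does not decrease with $n$ or $m$.

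### 2.1 Exchangeable classes

Let $p_1,\dots,p_c$ be arbitrary distributions, which we call the *dictionary*. The dictionary, $\alpha^*$ and $\mathbb Q_0$ are fixed and unknown. We assume that
$$\mathbb P_j=p_{\sigma(j)},\qquad \sigma\text{ a uniformly random permutation of }[c]. \tag{$\mathcal E$}$$
Probabilities are taken over $\sigma$, the samples and any randomness in the estimator.

If $(\mathbb P_1,\dots,\mathbb P_c)$ is exchangeable given $(\alpha^*,\mathbb Q_0)$, then $(\mathcal E)$ holds conditionally on these and on the unordered family of classes. This covers classes drawn independently from a population, whether or not the new classes come from the same population. It also covers benchmarks in which classes are held out and labelled at random.

Linear matching cannot take advantage of $(\mathcal E)$ when the classes overlap. Suppose that $p_i\le B\nu$ for all $i$ and some distribution $\nu$, and let $F_i$ be functions with $\langle F_i,p_i\rangle=1$. Then $\sum_x\nu_x|F_i(x)|\ge1/B$, so some point $x$ satisfies $c^{-1}\sum_i|F_i(x)|\ge1/B$. Take a target made of label 1 and a new class concentrated at $x$. The estimate $\langle F_{\sigma(1)},\mathbb Q\rangle$ then has mean absolute error at least $\alpha_0^*/B$, however large $c$ is.

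## 3 Mahalanobis Distance

For a nonempty $S\subset[c]$, define
$$\Gamma(S)=\min\Big\{\sum_{x}|e_x|:\ p_i(x)=\langle u_i,e_x\rangle\ \text{ and }\ |u_i|\le1\ \text{ for all }i\in S,\ x\in[k]\Big\},$$
where $u_i$ and $e_x$ are vectors of any Euclidean space. Put
$$\Gamma_\delta=\min_{|S|\ge\delta c}\Gamma(S).$$
The quantity $\Gamma(S)$ is at least 1 and is nondecreasing in $S$. It measures the diversity of the classes in $S$.

Computing $\Gamma(S)$ is a convex program. One minimises $\sum_x\max\{v_x:J(v)\le1\}$ over positive definite quadratic forms $J$ on the span of $(p_i)_{i\in S}$, subject to $J(p_i)\le1$.

Given a minimiser, discard the points where $e_x=0$, on which all the $p_i$, $i\in S$, vanish. Define a reference distribution, an embedding and a metric by
$$\nu_x=\frac{|e_x|}{\Gamma(S)},\qquad\Phi(x)=\frac{e_x}{|e_x|},\qquad\Sigma=\sum_x\nu_x\Phi(x)\Phi(x)^\top,\qquad M=\Sigma^{-1}.$$

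**Lemma 3.1.** *There is a minimiser for which $\Sigma$ is invertible and $\Sigma=\sum_iw_iu_iu_i^\top$, where $w$ is a probability vector supported on $\{i\in S:|u_i|=1\}$.*

Thus $\Sigma$ is both a second moment of the features and a second moment between classes.

Let $y$ be a measure, let $w_i>0$, and let $a$ be a guess of the weight of $p_i$ in $y$. For $t>0$ we saturate the residual and then project it:
$$\tilde r_x=\frac{\nu_x}{t}\Big(1-\exp\Big(-t\,\frac{y_x-ap_i(x)}{\nu_x}\Big)\Big),\qquad a^+=a+\underset{b\in\mathbb R}{\arg\min}\ \big|M\big(b\,\Phi(p_i)-\Phi(\tilde r)\big)\big|^2. \tag{$\mathcal{MP}_t$}$$
As $t\to0$, this becomes an ordinary Mahalanobis projection.

Our estimator applies $(\mathcal{MP}_t)$ to the empirical classes and to a randomly perturbed empirical target, for a geometrically increasing sequence of values of $t$. It solves at most $c$ convex programs to choose $S$. Sections 5.2 and 5.4 specify it completely.

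**Theorem 3.2.** *Assume $(\mathcal{OSLS})$ and $(\mathcal E)$. Let $0<\delta\le1/4$ and $N\ge10^4k^2/\delta^2$. The iterated Mahalanobis projection, which uses only the data and $\delta$, satisfies for every dictionary, every $\alpha^*$ and every $\mathbb Q_0$,*
$$|\hat\alpha_1-\alpha_1^*|\le\frac{C\,\delta^{-5/2}}{\Gamma_{\delta/16}}$$
*with probability at least $1-\delta$.*

The bound depends neither on the mass of the new class nor on its position.

**Corollary 3.3.** *In the setting of Theorem 3.2, let $c\ge(16/\delta)^2$ and $0<\Delta\le1/4$. For a constant $C_\delta$ depending only on $\delta$, each of the following holds with probability at least $1-\delta$.*

*(a) If $\|p_i-p_j\|_1\ge\Delta$ for all $i\ne j$, then $|\hat\alpha_1-\alpha^*_1|\le C_\delta/(\Delta\sqrt{\log c})$.*

*(b) If each $p_i$ is at $\ell_1$ distance at least $\Delta$ from the span of the others, then $|\hat\alpha_1-\alpha^*_1|\le C_\delta/(\Delta\sqrt c)$.*

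*Both rates are optimal. There are dictionaries satisfying (a), respectively (b), on which no estimator can guarantee, with probability $1-\delta$, an error below $C^{-1}\min\{1,1/(\Delta\sqrt{\log c})\}$, respectively $C^{-1}\min\{1,1/(\Delta\sqrt c)\}$, whatever $n$ and $m$.*

Part (a) allows exponentially more classes than points. In that case the proportions are not identifiable in the classical sense, even without a new class. In the dictionaries used for the lower bounds, every class lies between $1/2$ and $3/2$ times the uniform distribution, so the overlap is complete.

These are bounds on an absolute error. They are informative for classes that carry a sizeable share of the target, and not for proportions of order $1/c$.

## 4 The minimax error

We call a random vector $R$ *regular* if it has a density $f$ with $\sqrt f\in H^1$. Its Fisher information in the direction $v$ is $I(R;v)=\int(\partial_vf)^2/f$. Define
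$$\Lambda(S)=\inf_{R}\ \max_{i\in S}\sqrt{I(R;p_i)},\qquad\Lambda_\delta=\min_{|S|\ge\delta c}\Lambda(S),$$
where the infimum is over regular $R$ with values in $\mathcal K$. One should think of $R$ as a random value of $\alpha_0^*\mathbb Q_0$ that hides all the classes of $S$ at once.

**Theorem 4.1.** *Assume $(\mathcal{OSLS})$ and $(\mathcal E)$, and let $0<\delta\le1/4$.*

*(i) If $N\ge10^4k^2/\delta^2$, there is an estimator, using only the data and $\delta$, such that for every dictionary, every $\alpha^*$ and every $\mathbb Q_0$,*
$$\Pr\Big(|\hat\alpha_1-\alpha_1^*|>\frac{C\,\delta^{-3}}{\Lambda_{\delta/16}}\Big)\le\delta.$$

*(ii) For every dictionary and every estimator, even one that knows $\mathbb P_1,\dots,\mathbb P_c$ and $\mathbb Q$ exactly, there are $\alpha^*$ and $\mathbb Q_0$ such that*
$$\Pr\Big(|\hat\alpha_1-\alpha_1^*|>\frac1{4\Lambda_{4\delta}}\Big)>\delta.$$

So $1/\Lambda$ is the error caused by an arbitrary new class, dictionary by dictionary, up to a factor depending on $\delta$ and a constant factor in the level $\delta$.

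If the maximum of $I(R;p_i)$ over $S$ is replaced by its average, the infimum is four times the bottom of the Dirichlet spectrum of $-|S|^{-1}\sum_{i\in S}\partial_{p_i}^2$ on $\mathcal K$. By Markov's inequality, this replacement changes $\Lambda_\delta^2$ and $\delta$ by factors of at most 2. A set of classes therefore matters only through its second moment $|S|^{-1}\sum_{i\in S}p_ip_i^\top$.

The order $k^2$ cannot be lowered in general. If $c=k$ and the $p_i$ are the point masses, then $\Gamma(S)=|S|$. Both upper bounds are then of order at most $1/k$, and this accuracy requires $m\gtrsim k^2$.

The estimator in (i) comes from a minimax argument and is not explicit. The next result shows that the explicit one loses little.

**Proposition 4.2.** *For every nonempty $S$,*
$$\tfrac12\Gamma(S)\le\Lambda(S)\le C\sqrt{\log(4k)}\ \Gamma(S).$$

### General covariate spaces

On any measurable space, a fixed partition $\pi$ into $k$ cells gives a finite dictionary to which Theorems 3.2 and 4.1(i) apply. Write $\Lambda_\delta(\pi)$ for the corresponding quantity. In the large-sample limit, using partitions costs nothing more.

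**Corollary 4.3.** *On any measurable space, and for all finite $n$ and $m$, the conclusion of Theorem 4.1(ii) holds for every estimator based on the samples, with $\sup_\pi\Lambda_{4\delta}(\pi)$ in place of $\Lambda_{4\delta}$.*

Finally, let the classes be independent draws from a law $\Pi$ on probability densities on $[0,1]^d$. Let $P^{(l)}$ be the vector of masses that $P$ gives to the dyadic cubes of side $2^{-l}$. Put
$$\Lambda_\delta(\Pi)=\sup_l\ \inf\Big\{L>0:\ \Pi\big(I(R;P^{(l)})\le L^2\big)\ge\delta\ \text{ for some regular }R\in\mathcal K\Big\}.$$

**Corollary 4.4.** *Fix $\Pi$. There are estimators such that, for all $\varepsilon>0$,*
$$\sup_{\alpha^*,\mathbb Q_0}\Pr(|\hat\alpha_1-\alpha_1^*|>\varepsilon)\to0\qquad\text{as }c,n,m\to\infty,$$
*if and only if $\Lambda_\delta(\Pi)=\infty$ for every $\delta\in(0,1)$.*

Section 5.6 gives a population that satisfies this condition although all its densities lie between $1/2$ and $3/2$.

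## 5 Proofs

### 5.1 Preliminaries

Let $\zeta\in\mathcal K$ have independent coordinates with density $2k\sin^2(\pi ks)$ on $[0,1/k]$. It is regular, and $I(\zeta;v)=4\pi^2k^2|v|^2$. Each copy of $\zeta$ below is independent of everything else. We use two standard facts, whose inequalities follow from the Cauchy–Schwarz inequality.

**(F1)** The map $v\mapsto I(R;v)$ is a quadratic form, $I(\kappa R;v)=\kappa^{-2}I(R;v)$, and $\mathrm{TV}(R,R+v)\le\frac12\sqrt{I(R;v)}$.

**(F2)** For any random vector $W$, the sum $W+\zeta$ is regular and $I(W+\zeta;v)\le I(\zeta;v)$. Moreover, let $W$ be measurable for a $\sigma$-field $\mathcal A$, let $Y$ be regular given $\mathcal A$, and let $A$ be a linear map. Then
$$I(W+AY+\zeta;Av)\le\mathbb E\,I(Y\mid\mathcal A;v).$$

Both upper bounds are first proved for a noiseless problem with a known dictionary. A *rule* is a family of possibly randomised maps $T_i:\mathbb R^k\to\mathbb R$. It is *$(\varepsilon,\eta)$-accurate* if
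$$\frac1c\sum_{i=1}^c\Pr\big(|T_i(\alpha p_i+r)-\alpha|>\varepsilon\big)\le\eta\qquad\text{for all }\alpha\in[0,1],\ r\in\mathcal K.$$
The same $r$ is used for every $i$.

### 5.2 The explicit rule

*Proof of Lemma 3.1.* Projecting the $e_x$ on the span of the $u_i$ shows that dimension $|S|$ suffices, so a minimiser exists by compactness. Projecting the $u_i$ on the span of the $e_x$, we may assume that the $e_x$ span the space. Then $\Sigma$ is invertible, and $\max_i|u_i|=1$ by minimality.

For a symmetric matrix $B$ and small $s>0$, the vectors $(\mathrm{Id}+sB)u_i$ and $(\mathrm{Id}+sB)^{-1}e_x$ give another factorisation. Hence
$$\max_i|(\mathrm{Id}+sB)u_i|\cdot\sum_x|(\mathrm{Id}+sB)^{-1}e_x|\ge\Gamma(S).$$
Differentiating at $s=0^+$ gives $\max_{i:|u_i|=1}u_i^\top Bu_i\ge\mathrm{Tr}(B\Sigma)$. This holds for every $B$, so $\Sigma$ lies in the convex hull of the matrices $u_iu_i^\top$ with $|u_i|=1$. ∎

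**Proposition 5.1.** *For every $\eta\in(0,1)$, iterating $(\mathcal{MP}_t)$ gives a rule that is $(\rho_0/\Gamma_{\eta/2},\eta)$-accurate, where $\rho_0=(220/\eta)^{3/2}$.*

*Proof.* We first fix $S$, write $\Gamma=\Gamma(S)$, and draw $i$ from the weights $w$ of Lemma 3.1.

**Step 1: a Bessel inequality.** Put $F_i(x)=u_i^\top\Sigma^{-1}\Phi(x)$ and $b_i(x)=\langle u_i,\Phi(x)\rangle$. Then $p_i=\Gamma\nu b_i$ and $M\Phi(p_i)=\Gamma u_i$. Since $|u_i|=1$,
$$a^+=a+\Gamma^{-1}\sum_xF_i(x)\tilde r_x,\qquad\sum_x\nu_xF_i(x)b_i(x)=1. \tag{1}$$
For $z\in\mathbb R^k$, let $\mu=\sum_x\nu_xz_x\Phi(x)$. Lemma 3.1 gives
$$\sum_iw_i\Big(\sum_x\nu_xF_i(x)z_x\Big)^2=\mu^\top\Sigma^{-1}\mu\le\sum_x\nu_xz_x^2. \tag{2}$$
The inequality holds because the middle term is the squared norm of the projection of $z$, in $L^2(\nu)$, on the coordinates of $\Phi$.

For $l\ge0$, let $B_l(i;z)=\sum_x\nu_xF_i(x)b_i(x)^lz_x$. Since $b_i(x)^l=\langle u_i^{\otimes l},\Phi(x)^{\otimes l}\rangle$,
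$$|B_l(i;z)|\le\Big|\sum_x\nu_xF_i(x)z_x\Phi(x)^{\otimes l}\Big|.$$
Apply (2) to each coordinate of the tensor and use $|\Phi(x)|=1$. This gives
$$\sum_iw_iB_l(i;z)^2\le\sum_x\nu_xz_x^2. \tag{3}$$

**Step 2: one iteration.** Let $y=\alpha p_i+r$ and $h=\Gamma(\alpha-a)$. Suppose that $|h|\le\rho$ with $\rho\ge1$, and take $t=\rho^{-4/3}$.

Put $z_x=1-e^{-tr_x/\nu_x}$. This vector depends on neither $i$ nor $a$. Since $z_x^2\le z_x\le tr_x/\nu_x$, we have $\sum_x\nu_xz_x^2\le t$. Moreover
$$\tilde r_x=\frac{\nu_x}t\Big(1-e^{-thb_i(x)}+e^{-thb_i(x)}z_x\Big).$$
Expanding the exponentials and using (1),
$$\Gamma(a^+-\alpha)=\frac1t\Big(-\sum_{l\ge2}\frac{(-th)^l}{l!}B_l(i;\mathbf 1)+\sum_{l\ge0}\frac{(-th)^l}{l!}B_l(i;z)\Big).$$
As $t\rho\le1$, the absolute value is at most
$$D_\rho(i)=\frac1t\Big(\sum_{l\ge2}\frac{(t\rho)^l}{l!}|B_l(i;\mathbf 1)|+\sum_{l\ge0}\frac{|B_l(i;z)|}{l!}\Big),$$
simultaneously for all $|h|\le\rho$. By (3) and Minkowski's inequality,
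$$\|D_\rho\|_{L^2(w)}\le t\rho^2+e/\sqrt t\le4\rho^{2/3}.$$
Therefore $\Pr_{i\sim w}(D_\rho(i)>\rho/2)\le64\rho^{-2/3}$.

**Step 3: all iterations.** Let $j_0\ge0$ be the least integer with $2^{j_0}\rho_0\ge\Gamma$. Start from $a=0$ and iterate with $\rho=2^j\rho_0$ for $j=j_0,\dots,1$. Each iteration halves the bound on $|h|$, outside a set of classes of total $w$-probability at most
$$64\sum_{j\ge1}(2^j\rho_0)^{-2/3}\le110\rho_0^{-2/3}=\eta/2.$$
Outside this set, the final error is at most $\rho_0/\Gamma(S)$.

**Step 4: from $w$ to the uniform law.** Give mass $1/c$ to each class. As long as the set $S$ of classes with positive mass has $|S|\ge\eta c/2$, compute its weights $w^S$ and subtract the largest multiple $\theta_Sw^S$ that keeps all masses nonnegative. Each stage empties a class, so there are at most $c$ stages. The remaining mass is less than $\eta/2$.

For class $i$, select the stage $S$ with probability $c\,\theta_Sw_i^S$ and run Step 3. With the remaining probability, output 0. Every set used has $\Gamma(S)\ge\Gamma_{\eta/2}$. The average failure probability is at most $\sum_S\theta_S\,\eta/2+\eta/2\le\eta$. ∎

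### 5.3 The optimal rule

**Proposition 5.2.** *For every $\eta\in(0,1)$, there is a rule that is $(C\eta^{-2}/\Lambda_{\eta/4},\eta)$-accurate.*

Duality will provide a random vector that hides many classes, but its Fisher information may be very large. The next lemma smooths it by an operation that does not depend on the class.

**Lemma 5.3.** *Let $R$ be a bounded random vector, let $R_1,R_2,\dots$ be independent copies, and put $R^\sharp=\sum_{j\ge1}R_j/(2j^2)$. Suppose that $R$ has the law of $W+\tau Hv$, where $\tau$ is a uniform sign independent of $(W,H)$, $H\ge0$ is bounded, and $\Pr(H>\varepsilon/2)\ge\beta>0$. Then*
$$I(R^\sharp+\zeta;v)\le C\beta^{-4}\varepsilon^{-2}.$$

*Proof.* Write $R^\sharp=\sum_jW_j/(2j^2)+\big(\sum_j\tau_jh_j\big)v$ with $h_j=H_j/(2j^2)$. We show that the $h_j$ occupy every small scale, and that this makes the random series smooth.

Let $a_l=2^{-l}\beta^2\varepsilon/(8\cdot10^6)$ for $l\ge0$, and let $N_l=\#\{j:a_l/2<h_j\le a_l\}$. This is a sum of independent indicators. For $x\ge12$, the interval $[x/\sqrt2,x)$ contains at least $x/5$ integers. Taking $x=\sqrt{H/a_l}$ on the event $H>\varepsilon/2$ gives
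$$\mathbb EN_l\ge\frac\beta5\sqrt{\frac{\varepsilon}{2a_l}}=400\cdot2^{l/2}\ge200(l+1).$$
By Chernoff's bound, $\Pr(N_l<100(l+1))\le\exp(-50\cdot2^{l/2})$. Let $L\ge0$ be the least integer such that $N_l\ge100(l+1)$ for all $l\ge L$. Then $\mathbb E\,4^L\le2$.

Condition on all the $(W_j,H_j)$ and write $a=a_L$. For each $s\ge0$, select $100(s+1)$ of the indices counted in $N_{L+s}$. Let $Y$ be the sum of $\tau_jh_j$ over the selected indices. Then
$$|Y|\le100a\sum_{s\ge0}(s+1)2^{-s}=400a.$$
If $2^{s-1}<|\xi|a\le2^s$, the indices selected at level $L+s$ satisfy $1/4<|\xi|h_j\le1$. Hence
$$|\mathbb Ee^{\mathrm i\xi Y}|\le\cos(1/4)^{100(s+1)}\le16^{-(s+1)}.$$
It follows that $\int\xi^2|\mathbb Ee^{\mathrm i\xi Y}|\,d\xi\le a^{-3}$. So $Y$ has a $C^2$ density $g$ with $\|g''\|_\infty\le a^{-3}$.

By Taylor's formula, a nonnegative $C^2$ function on $\mathbb R$ satisfies $g'^2\le2g\|g''\|_\infty$. Thus
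$$\int g'^2/g\le2\cdot800a\cdot a^{-3}=1600\,a^{-2}.$$
Apply (F2), conditioning also on the signs that were not selected:
$$I(R^\sharp+\zeta;v)\le1600\,a_0^{-2}\,\mathbb E\,4^L\le C\beta^{-4}\varepsilon^{-2}.\qquad∎$$

*Proof of Proposition 5.2.* Consider the rules that add $\zeta$ to their input and then apply randomised maps satisfying $T_i(y+sp_i)=T_i(y)+s$. Their failure probability does not depend on $\alpha$ and equals
$$\ell_T(r)=\frac1c\sum_i\Pr(|T_i(r+\zeta)|>\varepsilon).$$
By (F1), $\ell_T$ is $\pi k$-Lipschitz for every $T$. So there is a finite set $\mathcal N\subset\mathcal K$ such that $\sup_{\mathcal K}\ell_T\le\max_{\mathcal N}\ell_T+\eta/4$ for all $T$.

Suppose that no rule is $(\varepsilon,\eta)$-accurate. The vectors $(\ell_T(r))_{r\in\mathcal N}$ then form a convex set disjoint from $(-\infty,3\eta/4)^{\mathcal N}$. A separating hyperplane gives a random $r\in\mathcal N$ with $\mathbb E\,\ell_T(r)\ge3\eta/4$ for every $T$.

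Put $R=r+\zeta\in2\mathcal K$. Let $s(y)=\sum_xy_x$ and $Z_i=R-s(R)p_i$. Let $G_i(\cdot\mid z)$ be the quantile function of $s(R)$ given $Z_i=z$. The maps
$$T_i(y)=s(y)-G_i\big(\tfrac12\mid y-s(y)p_i\big)$$
are of the form considered. Hence the probabilities $\Pr(|T_i(R)|>\varepsilon)$ average at least $3\eta/4$. They are therefore at least $\eta/2$ on a set $S$ with $|S|\ge\eta c/4$.

Fix $i\in S$. Let $U$ be uniform on $(0,1/2)$ and independent of $Z_i$. Given $Z_i$, we can generate $s(R)$ by choosing between $G_i(U\mid Z_i)$ and $G_i(1-U\mid Z_i)$ with a fair sign $\tau$. This represents $R$ as $W+\tau Hp_i$, where $2H$ is the distance between the two quantiles. The median lies between them, so $|T_i(R)|\le2H$. Thus $\Pr(H>\varepsilon/2)\ge\eta/2$.

The law of $R^\sharp$ does not depend on $i$, and $(R^\sharp+\zeta)/3\in\mathcal K$. Lemma 5.3 gives $\Lambda_{\eta/4}\le\Lambda(S)\le C\eta^{-2}/\varepsilon$. So an accurate rule exists for every $\varepsilon>C\eta^{-2}/\Lambda_{\eta/4}$. ∎

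### 5.4 Proofs of Proposition 4.2, Theorem 3.2 and Theorem 4.1(i)

*Proof of Proposition 4.2.* For the first inequality, let $R\in\mathcal K$ be regular with density $f$, and suppose $I(R;p_i)\le L^2$ on $S$. Write $I(R;v)=v^\top Jv$. The matrix $J$ is positive definite because $f$ has compact support.

Let $\mu_x=\mathbb ER_x$ and $\varphi(r)=\min(r_x,2\mu_x)-\mu_x$, so that $|\varphi|\le\mu_x$ on $\mathcal K$. By Markov's inequality and integration by parts,
$$\tfrac12|v_x|\le|v_x|\Pr(R_x<2\mu_x)=\Big|\int\varphi\,\partial_vf\Big|\le\mu_x\sqrt{v^\top Jv}.$$
Hence $(J^{-1})_{xx}\le4\mu_x^2$. Take $u_i=J^{1/2}p_i/L$, and let $e_x$ be column $x$ of $LJ^{-1/2}$. Then $\Gamma(S)\le2L\sum_x\mu_x\le2L$.

For the second inequality, take an optimal factorisation and put $\lambda=\sqrt{8\log(4k)}$. Let $\chi$ equal 1 on $[0,1/2]$, equal 0 on $[1,\infty)$, and be affine in between. Let $Y$ have a density proportional to the standard Gaussian density times $\chi(\max_x|\langle y,\Phi(x)\rangle|/\lambda)^2$.

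By a union bound, the normalising constant is at least $1/2$. The cutoff is $2/\lambda$-Lipschitz. So $I(Y;u)\le4(1+16/\lambda^2)\le10$ for $|u|\le1$. The vector
$$R_x=\frac{\lambda|e_x|+\langle Y,e_x\rangle}{2\lambda\Gamma(S)}$$
lies in $\mathcal K$, and shifting $Y$ by $2\lambda\Gamma(S)u_i$ shifts $R$ by $p_i$. By (F2), $(R+\zeta)/2$ shows that $\Lambda(S)\le4\sqrt{10}\,\lambda\,\Gamma(S)$. ∎

*Proof of Theorem 3.2 and Theorem 4.1(i).* Let $\hat p_i$ be the empirical distribution of the source sample from $p_i$. We may generate these samples independently of $\sigma$. Let $i_*=\sigma(1)$.

**The estimator.** Shuffle the labels uniformly at random, so that the order of the resulting list of empirical classes is independent of $\sigma$. For this list, build the rule of Proposition 5.1 (for Theorem 3.2) or Proposition 5.2 (for Theorem 4.1), with $\eta=\delta/2$. Indexed by the dictionary, this rule is independent of $\sigma$.

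Draw independent $U_1,\dots,U_c$ uniform on $[0,8/(\delta c)]$, put $\kappa=2+8/\delta$, and return
$$\hat\alpha_1=\kappa\,T_{i_*}(y/\kappa),\qquad y=\hat{\mathbb Q}+\sum_iU_i\hat p_i+\zeta.$$
Here $T_{i_*}$ is the map attached to label 1, so $\sigma$ need not be known.

**Decoupling the other known classes.** Let $j_*$ be uniform on $[c]$ and independent of everything else. Let $\sigma'$ be $\sigma$ with its values at $1$ and $j_*$ exchanged. Then $\sigma'$ is independent of $j_*$, so $i_*=\sigma'(j_*)$ is uniform and independent of $\sigma'$. Put
$$i'=\sigma'(1),\qquad\beta=\alpha^*_{j_*}\mathbf 1_{j_*\ne1},\qquad r'=\sum_{j\ge2}\alpha_j^*p_{\sigma'(j)}+\alpha_0^*\mathbb Q_0.$$
Then $\mathbb E\beta\le1/c$ and $\mathbb Q=\alpha_1^*p_{i_*}+r'+\beta(p_{i'}-p_{i_*})$. Consequently
$$y=y^*+\beta(\hat p_{i'}-\hat p_{i_*})+\xi,\qquad y^*=\alpha_1^*\hat p_{i_*}+r'+\sum_iU_i\hat p_i+\zeta,$$
where
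$$\xi=\hat{\mathbb Q}-\mathbb Q+(\alpha_1^*-\beta)(p_{i_*}-\hat p_{i_*})+\beta(p_{i'}-\hat p_{i'}),\qquad\mathbb E|\xi|\le3/\sqrt N.$$

Condition on everything except $U$ and $\zeta$. Passing from $y^*$ to $y$ shifts at most two of the $U_i$ by $\beta$ in absolute value, and shifts $\zeta$ by $\xi$. The expected total variation distance between their conditional laws is therefore at most
$$2\,\mathbb E\beta\cdot\frac{\delta c}8+\frac{3\pi k}{\sqrt N}\le\frac\delta4+\frac\delta{10}.$$

Given the empirical classes and the rule, the vector $(y^*-\alpha_1^*\hat p_{i_*})/\kappa$ belongs to $\mathcal K$ and is independent of $i_*$. So the rule fails on $y^*/\kappa$ with probability at most $\delta/2$. Denote by hats the quantities computed on the empirical dictionary. With probability at least $1-0.85\,\delta$, the error is at most $C\delta^{-5/2}/\hat\Gamma_{\delta/8}$, respectively $C\delta^{-3}/\hat\Lambda_{\delta/8}$.

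**Returning to the true dictionary.** Call $i$ *good* if $k|p_i-\hat p_i|\le1$. Since $\mathbb E|p_i-\hat p_i|^2\le1/n$, the probability that more than $\delta c/16$ classes are not good is at most $16k^2/(\delta n)\le\delta/100$.

Let $S$ consist of good classes. From an optimal factorisation $(\hat u_i,\hat e_x)$ of the $\hat p_i$, form
$$u_i=\tfrac1{\sqrt2}\big(\hat u_i,\ k(p_i-\hat p_i)\big),\qquad e_x=\sqrt2\,\big(\hat e_x,\ \mathbf 1_x/k\big),$$
where $\mathbf 1_x$ is the $x$-th basis vector. This factorises the $p_i$, so
$$\Gamma(S)\le\sqrt2(\hat\Gamma(S)+1)\le C\hat\Gamma(S).$$
Similarly, replacing $R$ by $(R+\zeta)/2$ and using (F1) and (F2) gives
$$\Lambda(S)\le2(\hat\Lambda(S)+2\pi)\le C\hat\Lambda(S),$$
since $\hat\Lambda(S)\ge1/2$ by Proposition 4.2.

Outside the exceptional event, every set of at least $\delta c/8$ classes contains at least $\delta c/16$ good ones. Hence $\Gamma_{\delta/16}\le C\hat\Gamma_{\delta/8}$ and $\Lambda_{\delta/16}\le C\hat\Lambda_{\delta/8}$. ∎

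### 5.5 Proofs of Theorem 4.1(ii) and Corollary 4.3

Let $R\in\mathcal K$ be regular and independent of $\sigma$, and recall that $s(R)=\sum_xR_x$. Use the prior
$$\alpha_0^*=s(R),\qquad\mathbb Q_0=R/s(R),\qquad\alpha_1^*=1-s(R),$$
with all other proportions equal to zero. Given $\sigma$ with $\sigma(1)=i$, the target is $q(R)$, where $q(r)=r+(1-s(r))p_i$. Note that $q(r+hp_i)=q(r)$.

Condition on $\sigma$ and on the randomness of the estimator, including that used to simulate any samples. The estimator is then a function of $q(R)$, which we extend by zero outside the probability vectors. Its error $\mathrm{err}(r)=\hat\alpha_1(q(r))-1+s(r)$ satisfies $\mathrm{err}(r+hp_i)=\mathrm{err}(r)+h$.

The set $A=\{|\mathrm{err}|\le\varepsilon\}$ is thus disjoint from $A+3\varepsilon p_i$. By (F1), $2\Pr(R\in A)\le1+\frac32\varepsilon\sqrt{I(R;p_i)}$. Hence
$$\Pr\big(|\hat\alpha_1-\alpha_1^*|>\varepsilon\ \big|\ \sigma(1)=i\big)\ge\frac12-\frac34\varepsilon\sqrt{I(R;p_i)}. \tag{4}$$

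Take $\varepsilon=1/(4\Lambda_{4\delta})$. Choose $S$ with $|S|\ge4\delta c$, and $R$ with $\sqrt{I(R;p_i)}\le\frac76\Lambda_{4\delta}$ on $S$. For $i\in S$, the right side of (4) is at least $9/32>1/4$. The failure probability under the prior exceeds $\delta$, so the same is true for some fixed $(\alpha^*,\mathbb Q_0)$. This proves Theorem 4.1(ii).

On a general space, let $\bar p=c^{-1}\sum_ip_i$. Approximating the densities $dp_i/d\bar p$ by simple functions gives a finite partition $\pi$, with cells of positive $\bar p$-mass, such that
$$\Big\|p_i-\sum_{A\in\pi}p_i(A)\,\bar p(\cdot\mid A)\Big\|_1\le\frac1{32m}\qquad\text{for all }i.$$
Use the prior above on the cells, and spread the new class inside each cell $A$ according to $\bar p(\cdot\mid A)$. Up to total variation $1/64$, the target sample can be simulated from the cell masses $q(R)$. Since $9/32-1/64>1/4$, the same conclusion holds with $\Lambda_{4\delta}(\pi)$, and hence with its supremum over $\pi$. ∎

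### 5.6 Proofs of Corollaries 3.3 and 4.4

*Proof of Corollary 3.3.* Fix $S$ and an optimal factorisation. Let $X_i=(p_i(x)/\sqrt{\nu_x})_x$. Then $X_i=Eu_i$, where the matrix $E$ has rows $e_x/\sqrt{\nu_x}$ and Frobenius norm $\Gamma(S)$. By the Cauchy–Schwarz inequality, $|\sum_ib_iX_i|\ge\|\sum_ib_ip_i\|_1$ for all $b$.

(a) We use Sudakov's inequality [13, Theorem 3.18]: if the $X_i$ are at mutual distance at least $\Delta$ and $Y$ is standard Gaussian, then $\mathbb E\max_i\langle Y,X_i\rangle\ge C^{-1}\Delta\sqrt{\log|S|}$. The left side is at most $\mathbb E|E^\top Y|\le\Gamma(S)$. So
$$\Gamma(S)\ge C^{-1}\Delta\sqrt{\log|S|}. \tag{5}$$
Now use $|S|\ge\delta c/16\ge\sqrt c$ in Theorem 3.2.

(b) Let $s_l$ be the singular values of the matrix $(X_i)_{i\in S}$, and let $G$ be its Gram matrix. The factorisation gives $\sum_ls_l\le\Gamma(S)\sqrt{|S|}$. The number $(G^{-1})_{ii}^{-1/2}$ is the distance from $X_i$ to the span of the others. Hence $\sum_ls_l^{-2}=\mathrm{Tr}\,G^{-1}\le|S|/\Delta^2$. By Hölder's inequality,
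$$|S|\le\Big(\sum_ls_l\Big)^{2/3}\Big(\sum_ls_l^{-2}\Big)^{1/3}.$$
Therefore $\Gamma(S)\ge\Delta\sqrt{|S|}$, and Theorem 3.2 applies.

For optimality, let $p_i=(\mathbf 1+\theta z_i)/k$, where the $z_i\in\{\pm1\}^k$ have sum zero. Let $Y$ have density $2\sin^2(\pi s)$ on $[0,1]$. Applying (F1) and (F2) to $(Y\mathbf 1/k+\zeta)/2$ gives
$$\Lambda([c])\le4\pi(1+\theta\sqrt k).$$

For (a), take $k=2\lceil8\log c\rceil$ and $\theta=2\Delta$. The Gilbert–Varshamov bound gives $c$ sign vectors $z$ of length $k/2$ that differ pairwise in at least a quarter of their coordinates. Use the vectors $(z,-z)$.

For (b), take $\theta=\Delta$ and $c$ nonconstant rows of a Sylvester–Hadamard matrix of order $k\le2c$. Then $\langle z_i,p_j\rangle=\Delta\mathbf 1_{i=j}$, which gives the required separation.

In both cases, Theorem 4.1(ii) gives the lower bound. ∎

*Proof of Corollary 4.4.* Suppose that $\Lambda_\delta(\Pi)=\infty$ for all $\delta$. Fix $\varepsilon>0$ and $\delta\le1/4$, and put $L=C\delta^{-3}/\varepsilon$ with the constant of Theorem 4.1. Choose $l$ such that $\Pi(I(R;P^{(l)})\le L^2)<\delta/32$ for every regular $R\in\mathcal K$.

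Sublevel sets of quadratic forms in a fixed dimension form a Vapnik–Chervonenkis class, so they obey a uniform law of large numbers. With probability tending to 1 as $c\to\infty$, the sampled dictionary therefore has $\Lambda_{\delta/16}\ge L$ on this partition. Conditionally on the dictionary, Theorem 4.1(i) applies for large $N$. The error is then at most $\varepsilon$ with probability at least $1-\delta-o(1)$, uniformly in $(\alpha^*,\mathbb Q_0)$. Let $\varepsilon$ and $\delta$ tend to zero slowly enough.

Conversely, suppose that $\Lambda_\delta(\Pi)<L<\infty$. Fix $m$. By martingale convergence, there is a level $l$ such that, outside a set of $\Pi$-probability $\delta/2$, the density $P$ is within $1/(32m)$ in $L^1$ of its dyadic histogram. Choose $R$ with $\Pi(I(R;P^{(l)})\le L^2)\ge\delta$.

Use the prior of Section 5.5, with the new class uniform inside each cube. With probability at least $\delta/2$, the class $\mathbb P_1$ has both properties. By (4) and the simulation argument, the error then exceeds $1/(4L)$ with conditional probability at least $1/4$. So the worst-case failure probability is at least $\delta/8$ for all $c,n,m$. ∎

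*An example.* For a dyadic cube $D$ of side $2^{-l}$, let $h_D$ equal $+1$ and $-1$ on its two halves along the first coordinate, and 0 outside $D$. Let $0<s<d/2$ and $a=(1-2^{-s})/2$. Let $\Pi$ be the law of
$$1+a\sum_{l\ge0}2^{-ls}\sum_{D\text{ of side }2^{-l}}\tau_Dh_D,$$
with independent uniform signs $\tau_D$. These densities lie between $1/2$ and $3/2$.

By Hoeffding's inequality and greedy selection, any event of probability at least $\delta$ contains at least $\delta\exp(2^{dl}/8)$ densities whose level-$l$ signs differ pairwise in at least a quarter of the places. By orthogonality of the $h_D$, their histograms at level $l+1$ are $a2^{-ls}/2$-separated in $\ell_1$. By (5) and Proposition 4.2, $\Lambda_\delta(\Pi)\ge C^{-1}a\,2^{l(d/2-s)}$ for all large $l$. Hence $\Lambda_\delta(\Pi)=\infty$.

## References

[1] M. Aizenman, F. Germinet, A. Klein, and S. Warzel. On Bernoulli decompositions for random variables, concentration bounds, and spectral localization. *Probability Theory and Related Fields*, 143, 2009.

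[2] P. J. Bickel. Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *The Annals of Statistics*, 9, 1981.

[3] G. Blanchard, G. Lee, and C. Scott. Semi-supervised novelty detection. *Journal of Machine Learning Research*, 11, 2010.

[4] A. Datta and M. L. Stein. Infill consistent estimability of the regression slope between Gaussian random fields under spatial confounding. arXiv:2506.09267, 2025.

[5] T. d'Orsi, G. Novikov, and D. Steurer. Consistent regression when oblivious outliers overwhelm. In *International Conference on Machine Learning*, 2021.

[6] B. Dussap, G. Blanchard, and B.-E. Chérief-Abdellatif. Label shift quantification with robustness guarantees via distribution feature matching. In *Machine Learning and Knowledge Discovery in Databases: Research Track*, pages 69–85, 2023.

[7] B. Dussap, G. Blanchard, and B.-E. Chérief-Abdellatif. Estimation of proportions under open set label shift using Mahalanobis projection. Extended abstract.

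[8] A. Edmonds, A. Nikolov, and J. Ullman. The power of factorization mechanisms in local and central differential privacy. In *Symposium on Theory of Computing*, 2020.

[9] S. Garg, S. Balakrishnan, and Z. Lipton. Domain adaptation under open set label shift. *Advances in Neural Information Processing Systems*, 35, 2022.

[10] Y. Hirose, A. Narahara, and T. Kanamori. Mixture proportion estimation and weakly-supervised kernel test for conditional independence. arXiv:2604.07191, 2026.

[11] P. J. Huber. Robust estimation of a location parameter. *The Annals of Mathematical Statistics*, 35, 1964.

[12] A. Lecestre. Non-asymptotic analysis of label shift quantification: robustness and calibration. arXiv:2502.03174, 2025.

[13] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[14] D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 63, 1978.

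[15] H. Ramaswamy, C. Scott, and A. Tewari. Mixture proportion estimation via kernel embeddings of distributions. In *International Conference on Machine Learning*, 2016.

[16] T. Sanderson and C. Scott. Class proportion estimation with application to multiclass anomaly rejection. In *Artificial Intelligence and Statistics*, 2014.

[17] Y. Zhu, A. Fjeldsted, D. Holland, G. Landon, A. Lintereur, and C. Scott. Mixture proportion estimation beyond irreducibility. In *International Conference on Machine Learning*, 2023.
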